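# Nonlinear Pretraining Is Worth at Most Three Samples: Fundamental Limits of Linear Probing on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models of pretraining often take the inputs to be Gaussian and replace representation learning by principal component analysis (PCA). They describe one algorithm, and leave open how much better a learned nonlinear representation could be. We answer this question at finite sample size. First, any encoder can be converted into a linear encoder of the same width, using three extra unlabelled inputs, without increasing the expected error of any probe on any linear task. The conversion does not use the covariance, and two inputs do not suffice. Second, among linear pretraining algorithms, PCA stochastically minimises the whole spectrum of the covariance that a probe leaves unexplained. Together, these results show that no algorithm trained on $n$ samples, whatever its architecture or objective, has smaller worst-case probing error than PCA trained on $n+3$ samples. This holds in every dimension and at every width, for isotropic tasks under any covariance spectrum and for aligned tasks under a two-level spectrum of any rank. Some allowance is necessary, since a cubic encoder trained on $n$ samples can beat PCA trained on $n+1$. Finally, in the two-spike model of Njaradi et al., we determine the exact asymptotic probing error of the best possible encoder, for all alignments between pretraining data, downstream data and task.

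## 1 Introduction

A pretrained model compresses each input into a fixed number of features, from which many tasks are later read out linearly. Two resources limit the quality of these features: the size of the unlabelled dataset and the width of the representation. A theory of pretraining should say what can be achieved with given amounts of each.

Njaradi, Dominé, Swanson, Mondelli and Saxe [1] answer this for one pipeline. They apply PCA to Gaussian inputs with a rank-one spiked covariance, fit a least-squares probe, and compute the errors and the best width in the proportional limit. Their experiments suggest that trained autoencoders behave similarly. They leave learned representations and richer covariances as open directions.

It is not obvious that conclusions about PCA extend to pretraining in general, even for Gaussian data. If the covariance is known, nonlinear features are useless for linear tasks. If it is estimated, each test input carries information about it, which a nonlinear encoder can exploit. Moreover, the probe is fitted after pretraining, so it can use correlations between retained and discarded directions. This is the *leak* identified in [1]. It makes the downstream error a nonlinear function of the learned projection, different from the reconstruction error that PCA is designed to minimise.

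Here we optimise over all pretraining algorithms and all encoders. Our contributions are the following.

- We linearise an arbitrary encoder using three samples, through an exact identity valid for every covariance, task and probe (Theorem 1). The cost does not grow with the dimension, the width or the number of tasks.
- We prove that PCA is stochastically optimal for probing among linear encoders (Theorem 2). This determines the optimal error over all encoders up to three samples (Theorem 3), and gives corresponding statements about representation size (Corollary 2).
- We show that the effective noise $\bar\sigma^2_{\rm eff}$ computed for PCA in [1] is the information-theoretic limit of their model, including under distribution shift (Theorem 4).
- We show that the constant three in Theorem 1 is sharp, and that nonlinear encoders can strictly beat PCA on Gaussian data (Theorem 5).

## 2 Related work

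**Solvable models of pretraining.** The closest work is [1], which builds on the analysis of principal component regression in [2]. PCA pretraining is also studied for single-index models [3] and for two-level covariances of extensive rank [4]. Two-stage M-estimation is analysed asymptotically in [5]. These papers evaluate specified procedures. Our lower bounds apply to every procedure.

**Nonlinear encoders and PCA.** With a known covariance, principal components simultaneously minimise all eigenvalues of the residual covariance [6, 7]. On the training set, an autoencoder with a linear decoder cannot beat PCA [8]. Test errors of particular shallow autoencoders are compared with PCA in high-dimensional limits in [9, 10]. Hermite expansions show that some population self-supervised objectives have linear optima for Gaussian latents [11]. Outside the Gaussian setting, nonlinear autoencoders can find structure that PCA misses [12]. We know of no earlier finite-sample comparison of this precision between PCA and arbitrary encoders.

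**Statistical optimality of PCA.** Minimax rates for principal subspaces are given in [13, 14]. Wahl [15, 16] proves lower bounds for general spectra by placing a prior on the orientation. He also notes that PCA is exactly minimax among projections for the Hilbert–Schmidt loss when the spectrum has two levels. Sharp asymptotics for the reconstruction error appear in [17]. These results concern subspace estimation and do not account for a refitted probe or a nonlinear encoder.

**Tools.** Theorem 1 combines Gaussian integration by parts, the Gaussian covariance identity [18] in its Hermite form, and Archimedes' theorem on the sphere. The spherical average is a form of Rao–Blackwellisation. Theorem 2 follows the continuous-time subspace iteration of [19, 20], and is related in spirit to the monotonicity results for invariant tests in [21].

## 3 Setup

We keep the two stages of [1], and allow any algorithm in each.

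1. In the pretraining stage, an algorithm receives $X_u\in\mathbb R^{n_u\times p}$ with i.i.d. $\mathcal N(0,\Sigma_u)$ rows. It returns an *encoder* $\phi:\mathbb R^p\to\mathbb R^m$, which need only be measurable and square integrable. The encoder is *linear* if $\phi(x)=Jx$. For PCA, the rows of $J$ are the $m$ leading eigenvectors of $X_u^\top X_u$.
2. In the downstream stage, we observe $n_l$ independent pairs with $x\sim\mathcal N(0,\Sigma_l)$ and $y=w^\top x+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent noise. A probe $\hat\theta\in\mathbb R^m$ is fitted by any method. Its error on a fresh pair is $E^{\rm gen}=\mathbb E(y-\hat\theta^\top\phi(x))^2$.

The *residual covariance* $R(\phi,\Sigma)$ is the symmetric matrix defined by

$$
w^\top R(\phi,\Sigma)\,w=\min_{\theta\in\mathbb R^m}\ \mathbb E_{x\sim\mathcal N(0,\Sigma)}\big(w^\top x-\theta^\top\phi(x)\big)^2 .\tag{1}
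$$

We call $\mathbb E[w^\top R(\phi,\Sigma_l)w]$ the *probing error*. It is a lower bound on $E^{\rm gen}-\sigma^2$ for every probe and every number of labels.

For a linear encoder, $R$ is the conditional covariance of $x$ given $Jx$. If the columns of $V$ are an orthonormal basis of $\ker J$, then

$$
R(J,\Sigma)=V(V^\top\Sigma^{-1}V)^{-1}V^\top .\tag{2}
$$

Write $P_\perp=VV^\top$ and $P=I-P_\perp$. For $\Sigma=I+(\lambda-1)qq^\top$ with $\|q\|=1$, the Sherman–Morrison formula gives

$$
R=P_\perp+\frac{\lambda-1}{1+(\lambda-1)\|Pq\|^2}\,P_\perp qq^\top P_\perp .\tag{3}
$$

In the *matched* setting, $\Sigma_u=\Sigma_l=\Sigma=O\Lambda O^\top$. The spectrum $\Lambda$ is arbitrary and may be known to the algorithm, while the orthogonal matrix $O$ is unknown. Given $\Sigma$, the task is drawn independently of the data. We call its distribution *affine* if, for constants $a$ and $b$,

$$
C:=\mathbb E[ww^\top]=aI+b\,\Sigma^{-1}.\tag{4}
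$$

There are two main examples.

- *(i) Isotropic tasks.* Here $C=aI$ with $a>0$, and $\Lambda$ is any spectrum, such as a power law.
- *(ii) Spiked models of any rank.* Here $\Sigma=I+(\lambda-1)Q$, with $\lambda>1$ and $Q$ a projection of rank $0<k<p$. The task is a uniformly random unit vector subject to $\|Qw\|^2=r_v^2$. Then (4) always holds, and $a\ge0$ exactly when $\lambda r_v^2/k\ge(1-r_v^2)/(p-k)$. In words, a spike direction explains at least as much of the label as a bulk direction.

Let $\mathcal A^{\rm PCA}(n,m)$ be the probing error of PCA with $n$ samples and width $m$. It does not depend on $O$. We compare it with the minimax error over all pretraining algorithms,

$$
\mathcal A^\star(n,m)=\inf_{\text{algorithms}}\ \sup_O\ \mathbb E\operatorname{Tr}\big[C\,R(\phi,\Sigma)\big].
$$

## 4 Theoretical analysis of general pretraining

We first reduce nonlinear encoders to linear ones, and then identify the best linear algorithm. We then turn to representation size and distribution shift. All proofs for this section are in Appendix A.

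### 4.1 Linearising an encoder

Given three inputs $x_1,x_2,x_3$, average the Jacobian $D\phi$ over the ellipsoid that they define:

$$
J_\phi=\int_{S^2}D\phi(\omega_1x_1+\omega_2x_2+\omega_3x_3)\,d\omega\ \in\mathbb R^{m\times p}.\tag{5}
$$

Here $d\omega$ is the uniform probability measure on the unit sphere of $\mathbb R^3$. Appendix A.3 extends (5) to non-differentiable encoders, again without reference to the covariance.

**Theorem 1 (Three-sample linearisation).** *Let $\Sigma\succ0$, let $x,x_1,x_2,x_3$ be i.i.d. $\mathcal N(0,\Sigma)$, and suppose $\mathbb E\|\phi(x)\|^2<\infty$. Put $\phi_{\rm even}(x)=(\phi(x)+\phi(-x))/2$. For all $w\in\mathbb R^p$ and $\theta\in\mathbb R^m$,*

$$
\mathbb E\big(w^\top x-\theta^\top\phi(x)\big)^2=\underbrace{\mathbb E\big(w^\top x-\theta^\top J_\phi x\big)^2}_{\text{error of the linear encoder}}+\underbrace{\mathbb E\big(\theta^\top\phi_{\rm even}(x)\big)^2}_{\text{even part}} .\tag{6}
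$$

*In particular, $\mathbb E\,R(J_\phi,\Sigma)\preceq R(\phi,\Sigma)$.*

The mean of $J_\phi$ is the best linear approximation of $\phi$ under the unknown covariance. Three samples estimate this mean only roughly. However, the estimation error costs exactly as much as the odd nonlinear part of $\phi$ that has been removed. An intercept in the probe changes nothing, since a constant feature is mapped to zero.

**Corollary 1 (Arbitrary pipelines).** *Let $\phi$ and any collection of probes be trained on any data, with or without labels or fine-tuning. Compute $J_\phi$ from three fresh downstream inputs, and replace $\phi(x)$ by $J_\phi x$. With the same probe weights, $E^{\rm gen}$ does not increase on any task.*

This is (6), conditioned on the training data. It requires no relation between the pretraining and downstream distributions.

### 4.2 The optimal pretraining algorithm

For a linear encoder of rank $m$, let $\rho=(\rho_1\ge\dots\ge\rho_{p-m})$ be the nonzero eigenvalues of $R$.

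**Theorem 2 (Stochastic optimality of PCA).** *In the matched setting, fix any $\Lambda\succ0$, $n_u\ge0$ and $1\le m<p$, and let $O$ be Haar distributed. For every algorithm returning a linear encoder of rank $m$, and every continuous $h:\mathbb R^{p-m}\to\mathbb R$ that is nondecreasing in each coordinate,*

$$
\mathbb E\,h(\rho^{\rm PCA})\le\mathbb E\,h(\rho)\le\mathbb E\,h(\rho^{\rm trail}).
$$

*Here "trail" retains the $m$ trailing sample eigenvectors. Both inequalities also hold conditionally on $X_u$.*

This is a finite-sample counterpart of the population theorem of [6, 7]. The choices $h=\sum_j\rho_j$ and $h=\rho_1$ give optimality for the average task and for the hardest unit-norm task. Combining it with Theorem 1 gives our main result.

**Theorem 3 (Optimal error over all encoders).** *In the matched setting, fix any $\Lambda\succ0$ and any affine task distribution with $a\ge0$. For all $n\ge0$ and $1\le m<p$,*

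$$
\boxed{\ \mathcal A^{\rm PCA}(n+3,m)\ \le\ \mathcal A^\star(n,m)\ \le\ \mathcal A^{\rm PCA}(n,m).\ }\tag{7}
$$

*The lower bound also holds for the error of each algorithm averaged over Haar $O$. If $a\le0$, the same statements hold with the trailing eigenvectors in place of PCA.*

The two signs of $a$ together cover every task alignment in example *(ii)*.

Some algorithms are rotation equivariant: rotating the data rotates the encoder, in distribution. An example is gradient descent on a fully connected autoencoder with i.i.d. centred Gaussian initialisation (cf. [22]). The error of such an algorithm does not depend on $O$, so the lower bound holds for *each individual covariance*, whatever the depth or training time.

Theorem 2 also shows that $\mathcal A^{\rm PCA}(n,m)$ is nonincreasing in $n$ when $a\ge0$, because an algorithm may ignore a sample. Summing (7) then bounds the possible improvement over all sample sizes together:

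$$
\sum_{n\ge n_0}\big[\mathcal A^{\rm PCA}(n,m)-\mathcal A^\star(n,m)\big]\le3\Big[\mathcal A^{\rm PCA}(n_0,m)-\lim_{n\to\infty}\mathcal A^{\rm PCA}(n,m)\Big].
$$

### 4.3 Optimal representation size

By (7), the smallest width at which any encoder reaches a given probing error lies between the widths that PCA needs with $n_u+3$ and with $n_u$ samples. With finitely many labels, each feature also has an estimation cost.

**Corollary 2 (Finitely many labels).** *In the setting of Theorem 3, let $a\ge0$, $\sigma^2>0$ and $m\le n_l-2$. Measure errors in the worst case over $O$.*

*(a) Among linear encoders of rank $m$ followed by least squares, PCA is exactly optimal, with error*

$$
E^{\rm gen}_{\rm PCA}(n_u,n_l,m)=\big(\sigma^2+\mathcal A^{\rm PCA}(n_u,m)\big)\,\frac{n_l-1}{n_l-m-1}.\tag{8}
$$

*(b) The smallest width minimising (8) is nondecreasing in $n_l$ and nonincreasing in $\sigma^2$.*

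*(c) Every pretraining algorithm of width $m$, followed by any probe, satisfies*

$$
E^{\rm gen}\ge\Big(1-\frac m{n_l-1}\Big)\,E^{\rm gen}_{\rm PCA}(n_u+3,n_l,m).
$$

Below the interpolation threshold, tuning the width of PCA therefore solves the joint optimisation over widths and linear pretraining algorithms. Part (b) proves, in this regime and for every spectrum, two trends reported for transformer features in [1]. More labels favour wider representations, and label noise favours compression.

### 4.4 Distinct pretraining and downstream spikes

We now take the full model of [1],

$$
\Sigma_u=I+(\lambda_u-1)vv^\top,\qquad \Sigma_l=I+(\lambda_l-1)qq^\top,\qquad\lambda_u,\lambda_l>1.
$$

The vectors $v,q,w$ have unit norm and fixed overlaps $r=v^\top q$, $r_v=w^\top v$ and $r_q=w^\top q$. Let $p/n_u\to\gamma_u\in(0,\infty)$ and $m/p\to\alpha\in(0,1)$.

We use one result from random matrix theory [1, Lemmas 3 and 4; see also 2]. For the PCA projection, $\|Pv\|^2\to\bar c$ almost surely, where

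$$
1-\bar c=\begin{cases}\dfrac{(\gamma_u-1)_+}{\gamma_u-1+\lambda_u}+\displaystyle\int_0^{t_\alpha}\frac{\lambda_u\gamma_u\,f_{\gamma_u}(t)\,dt}{\lambda_u(\lambda_u-1+\gamma_u)-(\lambda_u-1)t},&\alpha\gamma_u<1,\\[12pt]\dfrac{(1-\alpha)\gamma_u}{\gamma_u-1+\lambda_u},&\alpha\gamma_u\ge1.\end{cases}
$$

Here $f_{\gamma_u}$ is the density of the continuous part of the Marchenko–Pastur law, and $\int_{t_\alpha}^\infty f_{\gamma_u}=\alpha$. For $c\in[0,1]$, define

$$
\mathcal G(c)=1-\alpha-(c-\alpha)r_v^2+\frac{(\lambda_l-1)\big[(1-\alpha)r_q-(c-\alpha)r_vr\big]^2}{1+(\lambda_l-1)\big[\alpha+(c-\alpha)r^2\big]} .\tag{9}
$$

**Theorem 4 (Asymptotic limit under shift).** *With the supremum taken over all triples having the given overlaps,*

$$
\lim_{p\to\infty}\ \inf_{\text{algorithms}}\ \sup_{v,q,w}\ \mathbb E\big[w^\top R(\phi,\Sigma_l)w\big]=\mathcal G(\bar c),
$$

*and PCA attains this limit.*

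The number $\mathcal G(\bar c)$ is the quantity $\bar\sigma^2_{\rm eff}$ of [1, Theorem 1]. There it measures the part of the task that PCA loses. Theorem 4 shows that no encoder of the same width loses less, on either side of the spike detection threshold and for any misalignment.

## 5 Nonlinear encoders can beat PCA

The extra samples in Theorems 1 and 3 cannot be dispensed with.

**Theorem 5 (Lower bounds on the sample cost).** *Let $p=2$ and $m=1$.*

*(a) There is a cubic encoder $\phi$ such that no randomised rule, computing a linear encoder $J$ from two $\mathcal N(0,\Sigma)$ samples, satisfies $\mathbb E R(J,\Sigma)\preceq R(\phi,\Sigma)$ for all $\Sigma\succ0$.*

*(b) Let the task be the spike direction and let $n\ge20$. For a sufficiently strong spike,*

$$
\mathcal A^\star(n,1)<\mathcal A^{\rm PCA}(n+1,1).
$$

The encoder in (b) is

$$
\phi(x)=(u_1^\top x)\Big(1+\frac{(u_2^\top x)^2}{s_1}\Big),\tag{10}
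$$

where $u_1,u_2$ are the ordered eigenvectors of $X_u^\top X_u$ and $s_1$ is its largest eigenvalue. It approximately updates the leading component with the test input before projecting onto it. The proofs are in Appendix B.

## 6 Discussion

For Gaussian inputs and linear tasks, all choices of nonlinear architecture are together worth at most three unlabelled samples. In the settings of Theorems 3 and 4, PCA is moreover the best linear choice, so its error describes the learning problem itself. A model in which deep pretraining has a substantial advantage over every linear encoder must use non-Gaussian inputs, as in [12], nonlinear tasks, or restrictions on how the probe is fitted.

Three questions remain open. Theorem 1 covers all linear tasks, but Theorem 3 requires (4). We have not shown that PCA is optimal for every task distribution whose signal increases with the eigenvalue. Next, the best integer in (7) is two or three, and we do not know which. Finally, Corollary 2(a) does not cover interpolating probes, or least squares refitted on nonlinear features.

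## References

1. V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.
2. A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. *Ann. Statist.*, 2025.
3. T. Jones-McCormick, A. Jagannath, S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. *ICML*, 2025.
4. N. Patel, J. H. Lee, B. Confavreux, A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.
5. M. Tinati, S. Tu. On the asymptotics of self-supervised pre-training: two-stage M-estimation and representation symmetry. arXiv:2603.27631, 2026.
6. C. R. Rao. The use and interpretation of principal component analysis in applied research. *Sankhyā A*, 1964.
7. M. Okamoto, M. Kanazawa. Minimization of eigenvalues of a matrix and optimality of principal components. *Ann. Math. Statist.*, 1968.
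8. H. Bourlard, Y. Kamp. Auto-association by multilayer perceptrons and singular value decomposition. *Biol. Cybern.*, 1988.
9. M. Refinetti, S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. arXiv:2201.02115, 2022.
10. H. Cui, L. Zdeborová. High-dimensional asymptotics of denoising autoencoders. arXiv:2305.11041, 2023.
11. D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
12. V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680, 2026.
13. T. T. Cai, Z. Ma, Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*, 2013.
14. V. Q. Vu, J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 2013.
15. M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869, 2020.
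16. M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.
17. A. El Hanchi, M. A. Erdogdu, C. J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.
18. C. Houdré, V. Pérez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. *Ann. Probab.*, 1995.
19. E. Oja. Neural networks, principal components, and subspaces. *Int. J. Neural Syst.*, 1989.
20. R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, 1991.
21. M. D. Perlman, I. Olkin. Unbiasedness of invariant tests for MANOVA and other multivariate problems. *Ann. Statist.*, 1980.
22. A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

# Appendix

## A Assumptions and proofs

### A.1 Assumptions

**Assumption 1 (Data).** All covariances are positive definite. Given the covariances, the inputs, the label noise and the task are independent.

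**Assumption 2 (Algorithms).** A pretraining algorithm is a jointly measurable map $(X_u,\text{seed},x)\mapsto\phi(x)$, with an independent random seed. Almost surely, $\phi$ is square integrable under the downstream input distribution.

PCA chooses a uniformly random orthonormal basis in any repeated eigenspace. A linear encoder of rank below $m$ can be completed measurably to rank $m$ by adding coordinate directions to its row space. By (1), this can only decrease $R$.

### A.2 Main ideas of the proofs

Differentiation multiplies the squared norm of a Hermite component of degree $k$ by $k$. Averaging over the sphere multiplies it by $\mathbb E\,t^{k-1}$, where $t$ is the inner product of two random unit vectors. In three dimensions $t$ is uniform on $[-1,1]$, so the two factors cancel for every odd $k$. This gives Theorem 1.

For Theorem 2, we move the discarded subspace continuously towards the trailing sample eigenvectors. Formula (2) and the Gaussian likelihood both involve $\Sigma^{-1}$. As a result, the derivative of the loss and the cross term of the log-likelihood are sums of the same scalars $\zeta_j$, with different weights. Averaging over reflections turns each term into $\zeta_j\sinh\zeta_j\ge0$.

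### A.3 Proof for the linearisation

*Proof of Theorem 1.* Write $\nu=\mathcal N(0,\Sigma)$ and $Z=(x_1,x_2,x_3)\in\mathbb R^{p\times3}$. For each unit vector $\omega$, we have $Z\omega\sim\nu$.

**Step 1: Definition without smoothness.** For scalar $f\in L^2(\nu)$, set

$$
F_i(Z)=\int_{S^2}\omega_i\,f(Z\omega)\,d\omega,\qquad\mathcal Jf=\sum_{i=1}^3\nabla_{x_i}F_i .\tag{11}
$$

By Jensen's inequality, $\|F_i\|_{L^2(\nu^{\otimes3})}\le\|f\|_{L^2(\nu)}$. Hence $F_i$ is locally integrable on $\mathbb R^{3p}$, and we take the derivatives in the sense of distributions. This definition is linear in $f$ and does not involve $\Sigma$.

If $f$ is $C^1$, then $\nabla_{x_i}[f(Z\omega)]=\omega_i\nabla f(Z\omega)$. Since $\sum_i\omega_i^2=1$, we get $\mathcal Jf=\int\nabla f(Z\omega)\,d\omega$. We define the rows of $J_\phi$ to be $(\mathcal J\phi_j)^\top$, which agrees with (5).

Put $f_{\rm odd}=f-f_{\rm even}$. We claim that $\mathcal Jf$ is a function in $L^2(\nu^{\otimes3})$, and that

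$$
\Sigma\,\mathbb E[\mathcal Jf]=\mathbb E[xf(x)],\qquad\mathbb E\big[(\mathcal Jf)^\top\Sigma\,\mathcal Jf\big]=\mathbb E\,f_{\rm odd}(x)^2 .\tag{12}
$$

**Step 2: Polynomials.** Let $f$ be a polynomial. Then $\mathbb E\,\mathcal Jf=\mathbb E\,\nabla f(x)$, and the first identity is Gaussian integration by parts.

For the second, expand $g(z)=f(\Sigma^{1/2}z)=\sum_kg_k(z)$ into Hermite components of total degree $k$. The coordinates of $\nabla g_k$ are Hermite components of degree $k-1$, and $\mathbb E\|\nabla g_k\|^2=k\,\mathbb Eg_k^2$. For jointly Gaussian standard vectors $z,z'$ with cross-covariance $tI$, Mehler's formula therefore gives

$$
\mathbb E\big[\nabla g(z)^\top\nabla g(z')\big]=\sum_{k\ge1}k\,t^{k-1}\,\mathbb Eg_k^2 .
$$

The vectors $\Sigma^{-1/2}Z\omega$ and $\Sigma^{-1/2}Z\omega'$ form such a pair, with $t=\omega^\top\omega'$. For independent uniform $\omega,\omega'\in S^2$, this inner product is uniform on $[-1,1]$. Using $\nabla g=\Sigma^{1/2}\nabla f$, we obtain

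$$
\mathbb E\big[(\mathcal Jf)^\top\Sigma\,\mathcal Jf\big]=\sum_{k\ge1}\mathbb Eg_k^2\cdot\frac12\int_{-1}^1kt^{k-1}dt=\sum_{k\text{ odd}}\mathbb Eg_k^2=\mathbb Ef_{\rm odd}^2 .
$$

**Step 3: General functions.** Take polynomials $f_j\to f$ in $L^2(\nu)$. By Step 2, the sequence $\mathcal Jf_j$ is Cauchy in $L^2(\nu^{\otimes3})$. By the bound in Step 1, the corresponding functions $F_i$ converge locally in $L^1$, so $\mathcal Jf_j\to\mathcal Jf$ as distributions. The two limits agree. Thus $\mathcal Jf\in L^2(\nu^{\otimes3})$, and (12) passes to the limit.

For standard mollifiers $\eta_j$, the Lebesgue differentiation theorem gives $\mathcal Jf=\lim_j\sum_iF_i*\nabla_{x_i}\eta_j$ almost everywhere. We use this version, set to zero where it is undefined. It is jointly measurable in $Z$ and any data on which $f$ depends measurably.

**Combining.** Take $f=\theta^\top\phi$, so that $\mathcal Jf=J_\phi^\top\theta$ almost surely. Since $x$ is independent of $Z$, (12) gives

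$$
\mathbb E\big(w^\top x-\theta^\top J_\phi x\big)^2=w^\top\Sigma w-2w^\top\mathbb E[xf(x)]+\mathbb Ef_{\rm odd}^2 .
$$

As $\mathbb Ef^2=\mathbb Ef_{\rm odd}^2+\mathbb Ef_{\rm even}^2$, this proves (6). Now fix $w$ and let $\theta$ attain the minimum in (1). Then

$$
\mathbb E\big[w^\top R(J_\phi,\Sigma)w\big]\le\mathbb E\big(w^\top x-\theta^\top J_\phi x\big)^2\le w^\top R(\phi,\Sigma)w.\qquad\blacksquare
$$

### A.4 Proof for the stochastic optimality of PCA

**Lemma 1 (Monotonicity under subspace iteration).** *Let $\mu$ be a compactly supported probability measure on symmetric $p\times p$ matrices, invariant under orthogonal conjugation. Let $g$ be a continuous function on symmetric $d\times d$ matrices, invariant under orthogonal conjugation and nondecreasing in the order $\preceq$. For a symmetric matrix $A$, and $V\in\mathbb R^{p\times d}$ with orthonormal columns, set*

$$
\Psi(V)=\int g(V^\top KV)\,e^{-\operatorname{Tr}(AK)}\,\mu(dK).
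$$

*Then $\Psi$ is maximised by any $d$ trailing eigenvectors of $A$, and minimised by any $d$ leading eigenvectors.*

*Proof.* Note that $\Psi$ depends only on the span of $V$.

**Step 1: Smoothing.** Convolution with a radial mollifier on the space of symmetric matrices preserves both properties of $g$. It also approximates $g$ uniformly on compact sets. We may therefore assume that $g$ is smooth.

Let $G(M)=\nabla g(M)$. Monotonicity gives $G(M)\succeq0$. Invariance gives $G(HMH^\top)=HG(M)H^\top$ for all $H\in O(d)$. Taking $H$ to be a diagonal sign matrix shows that $G(M)$ is diagonal whenever $M$ is.

**Step 2: Derivative along the flow.** Let $V_t$ be an orthonormal basis of the span of $e^{-tA}V$. We show that $\frac d{dt}\Psi(V_t)\ge0$. Since $V$ is arbitrary, it suffices to do so at $t=0$. Choose orthonormal coordinates in which

$$
V=\begin{pmatrix}I_d\\0\end{pmatrix},\qquad K=\begin{pmatrix}M&B\\B^\top&N\end{pmatrix},\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}.
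$$

We can take $V_t=\begin{pmatrix}I_d\\-tA_{21}\end{pmatrix}+O(t^2)$, so that

$$
V_t^\top KV_t=M-t(BA_{21}+A_{12}B^\top)+O(t^2).
$$

Therefore

$$
\frac d{dt}\Big|_{t=0}\Psi(V_t)=\int-2\operatorname{Tr}\big[G(M)BA_{21}\big]\;e^{-\operatorname{Tr}(A_{11}M)-\operatorname{Tr}(A_{22}N)-2\operatorname{Tr}(BA_{21})}\,\mu(dK).\tag{13}
$$

**Step 3: Reflections.** For each $H\in O(d)$, the map $(M,B,N)\mapsto(HMH^\top,HB,N)$ preserves $\mu$. It is enough to show that the integrand of (13) has a nonnegative Haar average over each orbit of this action.

Choose a representative of the orbit with $M$ diagonal. Then $G(M)=\operatorname{diag}(G_1,\dots,G_d)$ with all $G_j\ge0$. Define

$$
\zeta_j(H)=-2(BA_{21}H)_{jj},\qquad W(H)=e^{-\operatorname{Tr}(A_{11}HMH^\top)-\operatorname{Tr}(A_{22}N)} .
$$

The orbit average equals

$$
\int_{O(d)}W(H)\Big(\sum_jG_j\zeta_j(H)\Big)e^{\sum_l\zeta_l(H)}\,dH .
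$$

For $\varepsilon\in\{\pm1\}^d$, replace $H$ by $H\operatorname{diag}(\varepsilon)$. This preserves Haar measure and $W$, and multiplies each $\zeta_j$ by $\varepsilon_j$. Averaging over $\varepsilon$, the orbit average becomes

$$
\int_{O(d)}W(H)\sum_jG_j\,\zeta_j\sinh\zeta_j\prod_{l\ne j}\cosh\zeta_l\;dH\ \ge\ 0 .
$$

**Step 4: Endpoints.** Suppose first that $A$ has distinct eigenvalues. Let $V_-$ and $V_+$ contain its $d$ trailing and $d$ leading eigenvectors. If $V_-^\top V$ and $V_+^\top V$ are invertible, the span of $V_t$ converges to that of $V_-$ as $t\to+\infty$, and to that of $V_+$ as $t\to-\infty$. Hence

$$
\Psi(V_+)\le\Psi(V)\le\Psi(V_-).
$$

Such $V$ are dense, so the inequalities hold for all $V$. For general $A$, fix any ordered eigenbasis and approximate $A$ by matrices with distinct eigenvalues and the same ordered eigenbasis. The claim follows because $\Psi$ is continuous in $A$. $\blacksquare$

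*Proof of Theorem 2.* Let $\mu$ be the law of $K=\Sigma^{-1}=O\Lambda^{-1}O^\top$, and put $A=X_u^\top X_u/2$. The determinant of $K$ is constant. The conditional law of $K$ given $X_u$ and the seed is therefore proportional to $e^{-\operatorname{Tr}(AK)}\mu(dK)$. Under this conditioning, the algorithm's discarded subspace $V$ is fixed. By (2), $\rho$ lists the reciprocal eigenvalues of $V^\top KV$.

Let $d=p-m$ and $\kappa_0=1/\|\Lambda\|_{\rm op}$. For a symmetric matrix $M$ with eigenvalues $\kappa_1\le\dots\le\kappa_d$, set

$$
g(M)=-h\Big(\frac1{\max(\kappa_1,\kappa_0)},\dots,\frac1{\max(\kappa_d,\kappa_0)}\Big).
$$

This function is continuous and invariant, and it is nondecreasing by Weyl's inequality. Since $V^\top KV\succeq\kappa_0I$, we have $g(V^\top KV)=-h(\rho)$.

PCA discards $d$ trailing eigenvectors of $A$, and the trailing rule discards $d$ leading ones. Lemma 1 gives both conditional inequalities, and we conclude by taking expectations. $\blacksquare$

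### A.5 Proofs for the optimal error and representation size

*Proof of Theorem 3.* The upper bound holds because PCA is one of the competing algorithms.

For the lower bound, take any algorithm using $n$ samples. Given $n+3$ samples, run it on the first $n$ to obtain $\phi$. Compute $J_\phi$ from the last three, and complete it to a matrix $J$ of rank $m$. This is a linear pretraining algorithm that does not use $O$. By Theorem 1 and $C\succeq0$, for every $O$,

$$
\mathbb E\operatorname{Tr}[C\,R(\phi,\Sigma)]\ \ge\ \mathbb E\operatorname{Tr}[C\,R(J,\Sigma)]\ =\ a\,\mathbb E\operatorname{Tr}R(J,\Sigma)+b\,(p-m).\tag{14}
$$

The equality uses $\operatorname{Tr}(\Sigma^{-1}R)=p-m$, which follows from (2).

Now average over Haar $O$ and apply Theorem 2 with $h(\rho)=\sum_j\rho_j$. The right side is minimised by PCA if $a\ge0$, and by the trailing rule if $a\le0$. Finally, the supremum over $O$ is at least the average. $\blacksquare$

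*Proof of Corollary 2.* Condition on a linear encoder $J$ and on $w$. The pair $(Jx,y)$ is jointly Gaussian. So $y$ is a linear function of $Jx$ plus independent noise of variance $\sigma^2+w^\top Rw$. By the formula for the mean of an inverse Wishart matrix, least squares has test error

$$
(\sigma^2+w^\top Rw)\Big(1+\frac m{n_l-m-1}\Big).
$$

Taking expectations gives (8). Theorem 2 and the equality in (14) then prove (a).

For $m<m'$, the ratio of (8) at $m'$ to its value at $m$ is

$$
\frac{\sigma^2+\mathcal A^{\rm PCA}(n_u,m')}{\sigma^2+\mathcal A^{\rm PCA}(n_u,m)}\cdot\frac{n_l-m-1}{n_l-m'-1}.
$$

PCA subspaces are nested, so $\mathcal A^{\rm PCA}(n_u,m')\le\mathcal A^{\rm PCA}(n_u,m)$. The ratio is therefore nondecreasing in $\sigma^2$, and it is decreasing in $n_l$. If $m'$ strictly beats all smaller widths, it still does after $n_l$ increases or $\sigma^2$ decreases. This proves (b).

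By (1) and Theorem 3, every pipeline has worst-case error at least $\sigma^2+\mathcal A^{\rm PCA}(n_u+3,m)$. Comparing with (8) proves (c). $\blacksquare$

### A.6 Proof for distinct spikes

*Proof of Theorem 4.* Fix any sequence of algorithms, and draw $(v,q,w)$ by applying a Haar rotation to a fixed triple.

**Step 1: Linearisation.** Let $x_1,x_2,x_3$ be fresh samples from $\mathcal N(0,\Sigma_l)$. Let $P$ project onto the row space of $J_\phi$, completed to dimension $m$. Write $\mathbb P$ for the joint law of all variables. By Theorem 1 and (3), the averaged probing error is at least $\mathbb E_{\mathbb P}L$, where

$$
L=w^\top P_\perp w+\frac{(\lambda_l-1)(w^\top P_\perp q)^2}{1+(\lambda_l-1)\,q^\top Pq}\in[0,\lambda_l].
$$

**Step 2: Removing the information in the three samples.** Let $\mathbb Q$ be the law in which $x_1,x_2,x_3$ are instead standard Gaussian and independent of everything else. Then

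$$
\frac{d\mathbb P}{d\mathbb Q}=\prod_{i=1}^3\lambda_l^{-1/2}\exp\Big(\frac{1-\lambda_l^{-1}}2(q^\top x_i)^2\Big).
$$

Under $\mathbb Q$, the law of this density does not depend on $p$, so the densities are uniformly integrable. Events whose $\mathbb Q$-probability tends to zero therefore also have $\mathbb P$-probability tending to zero.

**Step 3: Overlap with the pretraining spike.** Under $\mathbb Q$, the three vectors are part of the random seed. Thus $P$ comes from a linear algorithm with $n_u$ samples. Put $c=\|Pv\|^2$. By (3),

$$
\operatorname{Tr}R(P,\Sigma_u)=p-m+\frac{(\lambda_u-1)(1-c)}{1+(\lambda_u-1)c},
$$

which is continuous and strictly decreasing in $c$. By Theorem 2, applied with covariance $\Sigma_u$, the variable $c$ is stochastically dominated by the PCA overlap. Hence $\mathbb Q(c>\bar c+\delta)\to0$ for every $\delta>0$.

**Step 4: The remaining overlaps.** Write $w=r_vv+w'$ and $q=rv+q'$. Under $\mathbb Q$, given $(v,P)$, the pair $(w',q')$ is uniformly rotated within $v^\perp$. For $e,f\in\{w',q'\}$, we have $\mathbb E(v^\top Pe)^2\le1/(p-1)$ and

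$$
\mathbb E[e^\top Pf\mid v,P]=\frac{m-c}{p-1}\,e^\top f,\qquad\operatorname{Var}(e^\top Pf\mid v,P)=O(1/p).
$$

The variance bound follows by polarisation from the bound for a quadratic form in a uniform vector. Substituting into $L$ gives $L-\mathcal G(c)\to0$ in $\mathbb Q$-probability.

**Step 5: Monotonicity.** Differentiating (9) gives $\mathcal G'(c)=-(r_v+r\,\ell(c))^2\le0$, where

$$
\ell(c)=\frac{(\lambda_l-1)\big[(1-\alpha)r_q-(c-\alpha)r_vr\big]}{1+(\lambda_l-1)\big[\alpha+(c-\alpha)r^2\big]} .
$$

**Combining.** Steps 3–5 show that $\mathbb Q(L<\mathcal G(\bar c)-\delta)\to0$ for every $\delta>0$. By Step 2, the same holds under $\mathbb P$. Since $L\ge0$, we obtain $\liminf\mathbb E_{\mathbb P}L\ge\mathcal G(\bar c)$. This proves the lower bound.

For PCA, Step 4 applies directly and $c\to\bar c$. Its error is the same for all triples, and converges to $\mathcal G(\bar c)$ by bounded convergence. $\blacksquare$

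## B Lower bounds on the sample cost

We write $H_2(z)=z^2-1$ and $H_3(z)=z^3-3z$. Their squared norms under the standard Gaussian law are $2$ and $6$. In this appendix, $x_1$ and $x_2$ denote the coordinates of $x\in\mathbb R^2$.

### B.1 Two samples do not suffice for linearisation

*Proof of Theorem 5(a).* Let $\phi(x)=x_1+\epsilon H_3(x_2)$ and $\Sigma_s=\operatorname{diag}(1,s)$ for $s\in\{1,\tfrac12\}$. Suppose that a two-sample rule satisfies the inequality for both covariances. We may take its output to be a unit vector $e=(e_1,e_2)$. Write $\mathbb E_s$ for expectation under $\Sigma_s$.

In the coordinates $z=\Sigma_s^{-1/2}x$,

$$
\phi=j^\top z+\epsilon s^{3/2}H_3(z_2),\qquad j=\big(1,\ 3\epsilon(s-1)\sqrt s\big),\qquad\Gamma:=\mathbb E_s\phi^2=\|j\|^2+6\epsilon^2s^3 .
$$

Let $\Pi$ be the projection onto $(e_1,\sqrt s\,e_2)$. The whitened residual covariances of $\phi$ and $e$ are $I-jj^\top/\Gamma$ and $I-\Pi$. The assumed inequality therefore says that

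$$
D:=\mathbb E_s\Pi-jj^\top/\Gamma\succeq0 .
$$

Since $\operatorname{Tr}D=6\epsilon^2s^3/\Gamma\le6\epsilon^2$, every entry of $D$ is at most $6\epsilon^2$ in absolute value.

The $(2,2)$ entry gives $\mathbb E_1e_2^2\le6\epsilon^2$ and $\mathbb E_{1/2}e_2^2=O(\epsilon^2)$. Also, $\Pi_{12}=\sqrt s\,e_1e_2+O(e_2^2)$. Using the $(1,2)$ entry, the statistic $T=e_1e_2/(3\epsilon)$ satisfies

$$
\mathbb E_sT=s-1+O(\epsilon),\qquad\mathbb E_1T^2\le\tfrac23,
$$

with absolute implied constants.

Let $\mathcal L$ be the likelihood ratio of two samples under $s=\frac12$ against $s=1$. A Gaussian integral gives $\mathbb E_1\mathcal L^2=4/3$. By the Cauchy–Schwarz inequality,

$$
\tfrac14+O(\epsilon)=\big(\mathbb E_1[T(\mathcal L-1)]\big)^2\le\tfrac23\cdot\tfrac13=\tfrac29 .
$$

This is false for small $\epsilon$. $\blacksquare$

### B.2 A cubic encoder is worth more than one sample

*Proof of Theorem 5(b).* The error of (10) does not depend on the orientation. After rescaling, we may take $\Sigma=\operatorname{diag}(1,\epsilon^2)$ and $w=(1,0)$, with $\epsilon\to0$. Write $X_u=(g_1,\epsilon g_2)$, where $g_1,g_2\in\mathbb R^n$ are independent standard Gaussian vectors, and put $s=\|g_1\|^2$.

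**Step 1: The sample eigenvector.** Write $u_1=(\cos\vartheta,\sin\vartheta)$ with $\cos\vartheta\ge0$, and let $t=\epsilon^{-1}\sin\vartheta$. We have $s_1\ge s$. The $(2,2)$ entry of $s_1u_1u_1^\top\preceq X_u^\top X_u$ then gives $t^2\le\|g_2\|^2/s$. As $\epsilon\to0$, we have $s_1\to s$, and the eigenvector equation gives $t\to\tau:=g_1^\top g_2/s$. Given $s$, the variable $\tau$ is $\mathcal N(0,1/s)$.

**Step 2: The limiting error.** For a test input $x=(z_1,\epsilon z_2)$,

$$
\phi(x)=z_1\cos\vartheta+\epsilon^2\chi,\qquad\chi=tz_2+\frac{(u_1^\top x)(z_2\cos\vartheta-tz_1)^2}{s_1}.
$$

The probing error given $X_u$ is $L_\epsilon=\epsilon^4\|\chi^\perp\|^2/\|\phi\|^2$. Here norms are in $L^2$ of the test input, and $\chi^\perp$ is the part of $\chi$ orthogonal to $z_1$. As $\epsilon\to0$, we have $\|\phi\|\to1$ and

$$
\chi^\perp\to\tau\Big(1-\frac2s\Big)z_2+\frac{z_1H_2(z_2)-2\tau H_2(z_1)z_2+\tau^2H_3(z_1)}s .
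$$

By orthogonality,

$$
\epsilon^{-4}L_\epsilon\to\tau^2\Big(1-\frac2s\Big)^2+\frac{2+8\tau^2+6\tau^4}{s^2}.
$$

**Step 3: Expectations.** If $\sin^2\vartheta>\frac12$, then $\epsilon^{-4}L_\epsilon\le\epsilon^{-4}\le4t^4$. Otherwise $\|\phi\|^2\ge\|u_1^\top x\|^2\ge\frac12$, so $\epsilon^{-4}L_\epsilon\le2\|\chi\|^2$. In both cases, $\epsilon^{-4}L_\epsilon$ is at most a constant times $(1+s^{-2})(1+\|g_2\|^4/s^2)$, which is integrable for $n>8$.

Recall that $\mathbb Es^{-k}=\prod_{j=1}^k(n-2j)^{-1}$. Dominated convergence gives

$$
\begin{aligned}
\lim_{\epsilon\to0}\epsilon^{-4}\,\mathbb EL_\epsilon&=\mathbb E\Big[\frac1s-\frac2{s^2}+\frac{12}{s^3}+\frac{18}{s^4}\Big]\\
&=\frac1{n-2}\bigg[1-\frac1{n-4}\Big(2-\frac{12}{n-6}-\frac{18}{(n-6)(n-8)}\Big)\bigg].
\end{aligned}
$$

For $n\ge20$, the inner parenthesis exceeds one. The limit is therefore smaller than $\frac1{n-2}\big(1-\frac1{n-1}\big)=\frac1{n-1}$.

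**Combining.** For PCA, the same calculation has $\chi=tz_2$. With $n+1$ samples, Fatou's lemma gives

$$
\liminf_{\epsilon\to0}\epsilon^{-4}\mathcal A^{\rm PCA}(n+1,1)\ge\mathbb E\tau^2=\frac1{n-1}.
$$

For small $\epsilon$, the encoder (10) with $n$ samples thus has strictly smaller error than PCA with $n+1$ samples. $\blacksquare$
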